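\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Recovering overlaps from random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
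\maketitle

\begin{abstract}
For thin-shell random vectors whose laws may be disordered, the limiting law of the quenched $k$-dimensional Gaussian projection is shown to determine the joint law of the overlaps of $n$ replicas if and only if $n\le k+\lfloor(1+\sqrt{8k+1})/2\rfloor$. The counterexamples are Ising systems with overlaps arbitrarily close to any prescribed $q\in[0,1)$. Without disorder, the same threshold governs the recovery of overlap moments at a polynomial rate from finitely many projected replicas, and exact recovery fails at $2k+2$ replicas: two non-isometric measures on a sphere of dimension $O(k^2)$ have identically distributed projections. In contrast, two-dimensional projections determine every ultrametric overlap array.
\end{abstract}

\section{Introduction}

A low-dimensional random projection forgets most of the structure of a high-dimensional distribution. This phenomenon underlies the central limit theorems of projection pursuit and convex geometry \cite{Sud78}, \cite{DF84}, \cite{Mec12}, \cite{Ree17}, and those for cavity fields in spin glasses \cite{Tal11}, \cite{Cha10}, \cite{Che10}. Here we ask how much the projection remembers.

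Let $x$ be a random vector in $\RR^N$ with replicas $x^1,x^2,\dots$ and overlaps $R_{ij}=x^i\cdot x^j/N$. Let $\Theta$ be an independent $N\times k$ matrix with iid $\cN(0,1/N)$ entries. Wee and Tatikonda \cite{WT23} relate the concentration hypotheses
\begin{equation}\label{eq:RS}
R_{11}\simeq\rho,\qquad R_{12}\simeq q
\end{equation}
to the approximation of $\cL(\Theta^\top x\,|\,\Theta)$ by the random Gaussian $\cN(\sqrt q\,z,(\rho-q)I_k)$, where $z$ is standard Gaussian. Their converse \cite[Proposition 1.3 and Corollary 1.5]{WT23}, stated with and without disorder, deduces \eqref{eq:RS} from this approximation. Since \eqref{eq:RS} fixes every $R_{ij}$, the projections in this case determine the whole overlap array.

The forward implication needs no overlap concentration: the law of the overlap array always determines the law of the quenched projection (see \eqref{eq:basic}). We find how far the converse extends. Our main result is, informally:
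\begin{center}
\emph{Under thin-shell, and allowing disorder, a $k$-dimensional random projection\\ determines the overlaps of exactly $\ell(k)$ replicas,}
\end{center}
where
\begin{equation}\label{eq:ell}
\ell(k):=k+\Big\lfloor\frac{1+\sqrt{8k+1}}{2}\Big\rfloor=\max\Big\{n\ge k:\binom{n-k}{2}\le k\Big\}.
\end{equation}
The first values are $\ell(k)=3,4,6,7,8,10$. Thus one cavity field decides whether the overlaps are ultrametric, which is a property of three replicas, but it does not determine the overlaps of four. We also show that no fixed $k$ determines the whole array even in the absence of disorder, and that $k=2$ does so for ultrametric arrays.

\paragraph{Organization.} Section \ref{sec:results} contains the statements, Section \ref{sec:outline} the ideas of the proofs, and Section \ref{sec:background} the relation to earlier work. The threshold is established in Section \ref{sec:threshold}. The examples without disorder are built in Section \ref{sec:examples}, and the converse for atomic and ultrametric overlaps is proved in Section \ref{sec:converse}.

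\subsection{Main results}\label{sec:results}

A \emph{system} is a random vector $x\in\RR^N$ whose law $\avg{\cdot}$ may itself be random. This extra randomness is the \emph{disorder}, and it is independent of $\Theta$. Replicas are iid given the disorder. We write $R(x)=(R_{ij})_{i,j\ge1}$ for the overlap array and $R^n(x)=(R_{ij})_{i,j\le n}$; their laws are averaged over the disorder. The \emph{quenched projection} is the random probability measure on $\RR^k$ given by
\[
\Pi_k(x):=\avg{\delta_{\Theta^\top x}}.
\]
By scaling we take $\rho=1$ throughout.

\begin{definition}
A sequence of systems $(x_N)$ is \emph{thin-shell} if $R_{11}\to1$ in probability. Two sequences $(x_N)$ and $(y_N)$ are \emph{$k$-indistinguishable} if $\Pi_k(x_N)$ and $\Pi_k(y_N)$ converge in law to the same limit, for the weak topology on probability measures.
\end{definition}

\begin{theorem}\label{thm:main}
Let $k,n\ge1$.
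\begin{enumerate}
\item If $n\le\ell(k)$ and $(x_N),(y_N)$ are $k$-indistinguishable thin-shell sequences, then $R^n(x_N)$ and $R^n(y_N)$ converge in law to the same limit.
\item Let $n>\ell(k)$, $0\le q<1$ and $\epsilon>0$. There are $k$-indistinguishable sequences of disordered systems $x_N,y_N\in\{\pm1\}^N$ such that $R^n(x_N)$ and $R^n(y_N)$ converge in law to different limits. In both limits $|R_{12}-q|\le\epsilon$ almost surely.
\end{enumerate}
\end{theorem}

The examples in part 2 use the disorder in an essential way. The next result shows that the failure persists for two fixed measures, exactly and in finite dimension.

\begin{theorem}\label{thm:fixed}
Let $k\ge1$ and $d=(k+1)(2k+1)+2$. There are systems $x_+,x_-$ without disorder, having positive polynomial densities on the sphere of radius $\sqrt d$ in $\RR^d$, such that
\[
\cL(\Pi_k(x_+))=\cL(\Pi_k(x_-))\qquad\text{and}\qquad\cL(R^{2k+2}(x_+))\ne\cL(R^{2k+2}(x_-)).
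\]
Consequently, for $n\ge2k+2$, part 2 of Theorem \ref{thm:main} holds without disorder.
\end{theorem}

For $k=1$ we have $2k+2=\ell(1)+1$. A single projection therefore determines exactly three replicas, with or without disorder. The construction also has a geometric form.

\begin{corollary}\label{cor:norms}
With $k,d$ as above, let $U$ be a uniformly distributed $d\times k$ matrix with orthonormal columns. There are norms $\norm{\cdot}_+$ and $\norm{\cdot}_-$ on $\RR^d$, not linearly isometric to each other, for which the random norms $t\mapsto\norm{Ut}_+$ and $t\mapsto\norm{Ut}_-$ on $\RR^k$ have the same law.
\end{corollary}

The non-asymptotic estimates in \cite[Section 2]{WT23} are Wasserstein bounds for the unconditional laws
\[
\PP^m_k(x):=\cL(\Theta^\top x^1,\dots,\Theta^\top x^m).
\]
For a converse with polynomial rates in these terms, $\ell(k)$ is the exact threshold for every $k$, even without disorder.

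\begin{theorem}\label{thm:rates}
Let $k,n\ge1$.
\begin{enumerate}
\item Let $n\le\ell(k)$ and let $F$ be a polynomial in $(R_{ij})_{i<j\le n}$. There is a constant $K=K(F,k,n)$ such that all systems $x,y$ with $R_{11}=1$ almost surely satisfy
\[
|\Eb F(R^n(x))-\Eb F(R^n(y))|\le K\,\W\big(\PP^n_k(x),\PP^n_k(y)\big)^{1/2}.
\]
\item Let $n>\ell(k)$. There is a monomial $F$ in $(R_{ij})_{i<j\le n}$ with the following property. For all $m\ge1$ and $\beta,K>0$, there are $N$ and systems $x,y\in\{\pm1\}^N$ without disorder such that
\[
|\Eb F(R^n(x))-\Eb F(R^n(y))|>K\,\W\big(\PP^m_k(x),\PP^m_k(y)\big)^{\beta}.
\]
\end{enumerate}
\end{theorem}

A full converse does survive for the arrays of replica symmetry breaking. An array is \emph{ultrametric} if almost surely $R_{ij}\ge\min(R_{il},R_{jl})$ for all distinct $i,j,l$.

\begin{theorem}\label{thm:ultra}
Let $(y_N)$ be a thin-shell sequence whose overlap arrays converge in law to $R$. Suppose that either
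\begin{enumerate}
\item $k\ge1$ and the law of $R_{12}$ is purely atomic, or
\item $k\ge2$ and $R$ is ultrametric.
\end{enumerate}
Then $R(x_N)$ converges in law to $R$ for every sequence $(x_N)$ that is $k$-indistinguishable from $(y_N)$.
\end{theorem}

Nothing else is assumed about $(x_N)$. Taking $R_{12}\equiv q$ gives the convergence in probability in \cite[Proposition 1.3]{WT23}. By Panchenko's theorem \cite{Pan13}, case 2 covers every limit $R$ that satisfies the Ghirlanda--Guerra identities.

\subsection{Outline of proofs}\label{sec:outline}

Write $\widehat\nu$ for the characteristic function of a measure $\nu$. Integrating over $\Theta$ first gives, for $t_1,\dots,t_m\in\RR^k$,
\begin{equation}\label{eq:basic}
\Eb\prod_{j\le m}\widehat{\Pi_k(x)}(t_j)=\widehat{\PP^m_k(x)}(t_1,\dots,t_m)=\Eb\exp\Big(-\frac12\sum_{i,j\le m}R_{ij}\,t_i\cdot t_j\Big).
\end{equation}
Under thin-shell the diagonal terms are known. The projection thus reveals the Laplace transform of $(R_{ij})_{i<j\le n}$ at the points $s_{ij}=t_i\cdot t_j$. For $n\le\ell(k)$ these points cover an open set. For larger $n$ they satisfy a polynomial equation $P(s)=0$; when $k=1$ and $n=4$, one such equation is $s_{12}s_{34}=s_{13}s_{24}$. We then take a measure with $n$ atoms and draw its Gram matrix from the positive or the negative part of $P(\partial)\varphi$, where $\varphi$ is a bump function.

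This argument averages over Gram matrices, so it is unavailable without disorder. Theorem \ref{thm:fixed} hides an orientation instead. The densities are built from two families of polynomials in $(v,a)$ and in $(v,b)$, which share the block $v\in\RR^{k+1}$. Each family contains a determinant, and the two examples differ in the relative sign of these determinants. A $k$-dimensional projection sees only a hyperplane of the $v$-block. Reflecting the $b$-variables in this hyperplane preserves the law of $\Theta$ and reverses one of the two determinants. The relative sign can nevertheless be read from the overlaps of $2k+2$ replicas.

For Theorem \ref{thm:rates} we index overlap moments by multigraphs. Without disorder they factor over connected components, and finitely many connected moments can be perturbed independently. Perturbing them along the coefficients of $P$ leaves \eqref{eq:basic} unchanged to any prescribed order.

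For Theorem \ref{thm:ultra} we continue \eqref{eq:basic} to complex $t_j$. When $k=2$ this yields the law of the vector $R^nu$ for each $u\in\RR^n$. We show that this one vector almost surely identifies an ultrametric matrix if $u$ is generic.

\subsection{Further background}\label{sec:background}

\paragraph{Relation to other results.}
\begin{itemize}
\item The closest results are the converses of D\"umbgen and Zerial \cite[Theorem 2.1]{DZ13}, for zero overlap, and of Wee and Tatikonda \cite{WT23}, for constant overlap. Both use \eqref{eq:basic} with $m=2$, and we take this starting point from them. Newman \cite{New26} and Zheng and Zhou \cite{ZZ26} study a different rigidity property of the constant overlap case: an infinite exchangeable sequence is Gaussian as soon as four, respectively two, of its terms are jointly Gaussian.
\item Panaretos \cite{Pana09} studies the recovery of a density, up to orthogonal maps, from hyperplane projections in unobserved random directions. Theorem \ref{thm:fixed} shows that such recovery from $k$-dimensional projections can be impossible in dimension $O(k^2)$. We do not know of an earlier example of this kind.
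\end{itemize}

\paragraph{Mode of convergence.} In \cite{WT23} the random Gaussian limit is phrased as convergence in probability, with $z$ independent of $\Theta$. For $q>0$ this has to be relaxed, since a function of $\Theta$ cannot approach a non-constant function of an independent variable. We use convergence in law, which is a weaker hypothesis.

\paragraph{Comparison to existing proof techniques.} The condition $n\le\ell(k)$ is Ledermann's bound from factor analysis \cite{Led37}. The dimension count behind Lemma \ref{lem:factor} is known, see \cite{DSS07}, and we include its short proof. The use of $P(\partial)\varphi$ to produce measures whose transforms agree on a hypersurface comes from work on the Cram\'er--Wold theorem \cite{BMR97}, \cite{CFR07}. Lemma \ref{lem:graphs} adapts the independence of connected graph densities due to Erd\H os, Lov\'asz and Spencer \cite{ELS79}. Hiding a sign from all local tests is reminiscent of \cite{CFI92}, and our use of a relative orientation was suggested by the definite and indefinite Clifford systems of \cite{FKM81}. Passing from generic to almost sure injectivity by Fubini's theorem is as in \cite{BGS20}.

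\paragraph{What is not proved.} For $k\ge2$ and $\ell(k)<n\le2k+1$, we do not decide whether part 2 of Theorem \ref{thm:main} holds without disorder; in that range we only exclude polynomial rates. We also do not know whether $k=1$ suffices in case 2 of Theorem \ref{thm:ultra}.

\subsection{Notation}

The symbol $\Eb$ averages over all randomness, and $\norm{\cdot}$ is the Euclidean norm. We write $\W$ for the Wasserstein-1 distance and $[n]=\{1,\dots,n\}$. Arrays converge in law if their finite corners do. We identify $r\in\RR^{\binom n2}$ with a symmetric $n\times n$ matrix with zero diagonal, and the symmetric group $S_n$ acts by relabelling the indices.

A random vector $h$ in the unit ball of $\RR^d$ defines the system $\sqrt d\,h$. Its overlaps are $h^i\cdot h^j$, and its projection is $G^\top h$, where $G$ is a $d\times k$ matrix of iid standard Gaussians.

\section{Proof of Theorem \ref{thm:main}}\label{sec:threshold}

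For a random array $R$ with entries in $[-1,1]$, define
\[
\Lambda_R(t_1,\dots,t_m):=\Eb\exp\Big(-\sum_{i<j\le m}R_{ij}\,t_i\cdot t_j\Big).
\]
Write $R\sim_kR'$ if $\Lambda_R=\Lambda_{R'}$ for all $m$ and all $t_1,\dots,t_m\in\RR^k$. We need three lemmas, whose proofs are in Appendix \ref{sec:appendix}.

\begin{lemma}[Projections to arrays]\label{lem:arrays}
Let $(x_N)$ be thin-shell. Every subsequence has a further subsequence along which $R(x_N)$ converges in law. Any such limit $R$ is exchangeable, with unit diagonal and entries in $[-1,1]$, and $\Pi_k(x_N)$ converges in law along the same subsequence. Two limit arrays $R,R'$, possibly from different sequences, give the same limit law for $\Pi_k$ if and only if $R\sim_kR'$.
\end{lemma}

\begin{lemma}[Ledermann's bound]\label{lem:factor}
Let $n\ge2$, and define $\Phi:(\RR^k)^n\to\RR^{\binom n2}$ by $\Phi(t)=(t_i\cdot t_j)_{i<j}$.
\begin{enumerate}
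\item If $n\le\ell(k)$, the image of $\Phi$ has nonempty interior.
\item If $n>\ell(k)$, there is a nonzero polynomial $P$ with $P\circ\Phi\equiv0$. It can be chosen homogeneous, $S_n$-invariant, divisible by $\prod_{i<j}s_{ij}$, and with rational coefficients.
\end{enumerate}
\end{lemma}

\begin{lemma}[Ball to cube]\label{lem:cube}
Let $0\le q<1$ and $0<\eta\le(1-\sqrt q)^2/d$.
\begin{enumerate}
\item Let $h$ be a possibly disordered random vector in the unit ball of $\RR^d$. There are systems $x_N\in\{\pm1\}^N$, disordered only if $h$ is, such that $R(x_N)$ converges in law to the array with unit diagonal and off-diagonal entries $q+\eta\,h^i\cdot h^j$.
\item If $h_+,h_-$ are unit vectors and $\Pi_k(\sqrt d\,h_+)$, $\Pi_k(\sqrt d\,h_-)$ have the same law, then the two resulting sequences are $k$-indistinguishable.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
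We start with part 1, which is trivial for $n=1$. Let $R\sim_kR'$ be limit arrays. The Laplace transforms of the bounded vectors $(R_{ij})_{i<j\le n}$ and $(R'_{ij})_{i<j\le n}$ are entire and agree on the image of $\Phi$. By Lemma \ref{lem:factor},
\begin{equation}\label{eq:positive}
R\sim_kR'\ \text{ and }\ n\le\ell(k)\quad\Longrightarrow\quad\cL(R^n)=\cL(R'^n).
\end{equation}
By Lemma \ref{lem:arrays}, any two subsequential limits of the arrays $R(x_N)$ and $R(y_N)$ are related by $\sim_k$. Hence all subsequential limits of $R^n(x_N)$ and $R^n(y_N)$ have the same law, which proves part 1.

For part 2, take $P$ from Lemma \ref{lem:factor}. Let $\varphi\not\equiv0$ be a smooth, nonnegative, $S_n$-invariant function on $\RR^{\binom n2}$ with compact support in $\{\max|r_{ij}|<1/n\}$. Set $\psi=P(\partial)\varphi$, which is also $S_n$-invariant. With $s\cdot r=\sum_{i<j}s_{ij}r_{ij}$, integration by parts gives
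\begin{equation}\label{eq:psi}
\int e^{-s\cdot r}\psi(r)\,\ud r=P(s)\int e^{-s\cdot r}\varphi(r)\,\ud r.
\end{equation}
Hence $\psi\not\equiv0$, and $\int\psi=0$ because $P(0)=0$. After rescaling $\varphi$, the positive and negative parts $\psi_+$ and $\psi_-$ are distinct $S_n$-invariant probability densities.

Draw the disorder $r$ from $\psi_\pm$. The matrix $I_n+r$ is diagonally dominant, so the columns $f_1,\dots,f_n$ of its square root are unit vectors with $f_i\cdot f_j=r_{ij}$ for $i\neq j$. Let $h_\pm$ be uniform on these $n$ vectors. The tuple $(G^\top f_1,\dots,G^\top f_n)$ has characteristic function
\[
t\mapsto e^{-\sum_j\norm{t_j}^2/2}\int e^{-\Phi(t)\cdot r}\psi_\pm(r)\,\ud r,
\]
which does not depend on the sign, by \eqref{eq:psi}. The quenched projection $n^{-1}\sum_j\delta_{G^\top f_j}$ is a function of this tuple, so its law does not depend on the sign either.

Now draw $n$ replicas of $h_\pm$. Their off-diagonal overlaps are all less than $1$ exactly when they are a permutation of $f_1,\dots,f_n$. This event has probability $n!/n^n$ and is independent of $r$. Conditionally on it, the off-diagonal overlaps have density $\psi_\pm$, by $S_n$-invariance. Thus the two laws of $(h_\pm^i\cdot h_\pm^j)_{i<j\le n}$ differ. Lemma \ref{lem:cube}, with $d=n$ and $\eta\le\epsilon$, completes the proof.
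\end{proof}

\section{Examples without disorder}\label{sec:examples}

\subsection{Two measures with the same projections}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
\textbf{Step 1:} (Construction). Put $n=2k+2$. Write a point of $\RR^d$ as
\[
\xi=(v,a_1,\dots,a_k,b_1,\dots,b_k,w),\qquad v,a_j,b_j\in\RR^{k+1},\quad w\in\RR^2=\CC.
\]
Define $n$ polynomials by setting, for $1\le j\le k$,
\[
A_j=v\cdot a_j,\qquad A_{k+1}=\det(v,a_1,\dots,a_k),\qquad A_{k+1+j}=v\cdot b_j,\qquad A_n=\det(v,b_1,\dots,b_k).
\]
Each has degree at most one in every coordinate, and so is harmonic. We use $w$ to give them distinct degrees. Let
\[
e_i=2(k+1)i-\deg A_i\quad(i<n),\qquad e_n=\sum_{i<n}e_i,\qquad Y_i=A_i\,\mathrm{Re}(w^{e_i})\quad(i\le n).
\]
As a product of harmonic polynomials in disjoint variables, $Y_i$ is harmonic. It is homogeneous of degree $D_i$, where
\[
D_i=2(k+1)i\quad(i<n),\qquad D_n=\sum_{i<n}D_i-4k>D_{n-1}.
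\]
These degrees are distinct, even, and at least $4$.

Let $\sigma$ be the uniform probability measure on the unit sphere of $\RR^d$. For small $\delta>0$, the functions
\[
F_\pm:=1+\delta\,(Y_1+\dots+Y_{n-1}\pm Y_n)
\]
are positive on the sphere. Let $h_\pm$ have law $\mu_\pm=F_\pm\sigma$, and put $x_\pm=\sqrt d\,h_\pm$.

\textbf{Step 2:} (The projections agree). Split the rows of $G$ into blocks $G_v,G_{a_j},G_{b_j},G_w$. Almost surely the $(k+1)\times k$ block $G_v$ has rank $k$. Let $H$ be the orthogonal reflection of $\RR^{k+1}$ that fixes its range pointwise. Let $G^*$ be obtained from $G$ by replacing every $G_{b_j}$ with $HG_{b_j}$. Conditionally on $G_v$, this is a fixed orthogonal transformation of independent standard Gaussians. Hence $G^*$ has the same law as $G$.

Fix $t\in\RR^k$. The $v$-block of $Gt$ satisfies $Hv=v$, so
\[
v\cdot Hb_j=v\cdot b_j,\qquad\det(v,Hb_1,\dots,Hb_k)=-\det(v,b_1,\dots,b_k).
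\]
Therefore, simultaneously for all $t$,
\begin{equation}\label{eq:flip}
\norm{G^*t}=\norm{Gt},\qquad Y_i(G^*t)=Y_i(Gt)\quad(i<n),\qquad Y_n(G^*t)=-Y_n(Gt).
\end{equation}
By the Funk--Hecke formula, a homogeneous harmonic polynomial $Y$ of degree $D$ satisfies
\[
\int e^{\ii\xi\cdot h}\,Y(h)\,\ud\sigma(h)=J_D(\norm\xi)\,Y(\xi),
\]
where the function $J_D$ depends only on $D$ and $d$. Together with \eqref{eq:flip}, this gives $\widehat\mu_-(G^*t)=\widehat\mu_+(Gt)$ for all $t$. So the image of $\mu_-$ under $(G^*)^\top$ equals the image of $\mu_+$ under $G^\top$, and $\Pi_k(x_+)$ and $\Pi_k(x_-)$ have the same law.

\textbf{Step 3:} (A separating statistic). Let $Z(h^1,\dots,h^n)=\prod_{i\le n}Y_i(h^i)$, and average it over Haar measure on the orthogonal group:
\[
\bar Z(h^1,\dots,h^n):=\int Z(Oh^1,\dots,Oh^n)\,\ud O.
\]
The polynomial $\bar Z$ is orthogonally invariant, so it is a polynomial in the inner products $h^i\cdot h^j$. It is harmonic and homogeneous of degree $D_i$ in $h^i$. Spherical harmonics of different degrees are orthogonal, so
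\begin{equation}\label{eq:separate}
\int\bar Z\,\ud\mu_\pm^{\otimes n}=\pm\delta^n\int\bar Z\,Z\,\ud\sigma^{\otimes n}=\pm\delta^n\int\bar Z^2\,\ud\sigma^{\otimes n}.
\end{equation}
By homogeneity, the last integral is positive unless $\bar Z\equiv0$.

\textbf{Step 4:} ($\bar Z\not\equiv0$). For a positive semidefinite $n\times n$ matrix $C$, let $g^1,\dots,g^n$ be centered jointly Gaussian vectors in $\RR^d$ with $\Eb[g^i(g^j)^\top]=C_{ij}I_d$. Their joint law is orthogonally invariant, and different blocks of coordinates are independent. Writing $v^i,a^i_j,b^i_j,w^i$ for the blocks of $g^i$, we get
\begin{equation}\label{eq:twofactors}
\Eb\bar Z(g^1,\dots,g^n)=\Eb Z(g^1,\dots,g^n)=\Eb\prod_{i\le n}A_i(g^i)\;\cdot\;\Eb\prod_{i\le n}\mathrm{Re}\big((w^i)^{e_i}\big).
\end{equation}
Both factors are polynomials in $C$. In the first, the block $a_j$ occurs only in $A_j$ and $A_{k+1}$, linearly in each. Integrating out $a_1,\dots,a_k$ therefore turns $\prod_{i\le k+1}A_i(g^i)$ into
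\[
\det(v^{k+1},v^1,\dots,v^k)\prod_{j\le k}C_{j,k+1}.
\]
The $b$-blocks are treated in the same way. Expanding the two resulting determinants, and using that the $k+1$ coordinates of the $v$-block are iid, gives
\[
\Eb\prod_{i\le n}A_i(g^i)=(k+1)!\,\det\big(C_{i,k+1+j}\big)_{i,j\le k+1}\prod_{j\le k}C_{j,k+1}\,C_{k+1+j,n}.
\]
This is a nonzero polynomial. When all $C_{ij}=1$, the second factor in \eqref{eq:twofactors} is a positive multiple of $\int_0^{2\pi}\prod_i\cos(e_i\phi)\,\ud\phi$. This integral is a positive multiple of the number of choices of signs with $\sum_i\pm e_i=0$, and the definition of $e_n$ provides one such choice. So the second factor is a nonzero polynomial too. The product is then nonzero at some positive definite $C$, and $\bar Z\not\equiv0$.

By \eqref{eq:separate}, the laws of $R^n(x_+)$ and $R^n(x_-)$ differ, and hence so do those of all larger corners. The last assertion of the theorem follows from Lemma \ref{lem:cube}.
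\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norms}]
Set $\norm\xi_\pm=\norm\xi\,F_\pm(\xi/\norm\xi)$. These functions are even and homogeneous of degree one. At a unit vector $\xi$ their Hessians on $\xi^\perp$ are $I+O(\delta)$, so they are norms for small $\delta$. By \eqref{eq:flip}, $(G^*)^\top G^*=G^\top G$. The matrices $U=G(G^\top G)^{-1/2}$ and $U^*=G^*(G^\top G)^{-1/2}$ are thus both uniformly distributed, and \eqref{eq:flip} gives $\norm{Ut}_+=\norm{U^*t}_-$ for all $t$.

Let $g$ be standard Gaussian in $\RR^d$, let $f$ be either norm, and put $c=\Eb\norm g=\Eb f(g)$. Gaussian integration by parts gives $\Eb[\nabla f(g)g^\top]=\Eb[f(g)(gg^\top-I)]$. This matrix is scalar, since $F_\pm$ has no harmonic component of degree two, and its trace is $c$. By convexity and homogeneity, $f(Sg)\ge\nabla f(g)\cdot Sg$. Hence $\Eb f(Sg)\ge c\Tr(S)/d$ for every matrix $S$.

Suppose that $\norm{T\xi}_-=\norm\xi_+$ for all $\xi$, and write $T=SO$ with $S$ positive definite and $O$ orthogonal. Then $c=\Eb\norm{Sg}_-$, so $\Tr S\le d$. The same argument for $T^{-1}$ gives $\Tr S^{-1}\le d$, and therefore $S=I$. But then $F_+=F_-\circ O$, so $x_+$ and $x_-$ have the same overlap laws. This contradicts Theorem \ref{thm:fixed}.
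\end{proof}

\subsection{Agreement to arbitrarily high order}

A multi-index $\alpha=(\alpha_{ij})_{i<j\le m}$ is a loopless multigraph on $[m]$ with $|\alpha|=\sum\alpha_{ij}$ edges. For $h$ in the unit ball, without disorder, let
\[
M_h(\alpha):=\Big\langle\prod_{i<j}(h^i\cdot h^j)^{\alpha_{ij}}\Big\rangle.
\]
This depends only on the isomorphism class of $\alpha$, and it factors over connected components. Let $\cG_D$ be the finite set of isomorphism classes of connected loopless multigraphs with between $1$ and $D$ edges.

\begin{lemma}\label{lem:graphs}
Let $\chi:\cG_D\to\QQ$ vanish on all graphs that do not have exactly $n$ vertices. There are finitely supported random vectors $h,h'$ in the unit ball of some $\RR^d$, without disorder, and $\lambda>0$ such that $M_h-M_{h'}=\lambda\chi$ on $\cG_D$.
\end{lemma}

\begin{proof}
Graphs in $\cG_D$ have at most $L:=D+1$ vertices. For a symmetric $L\times L$ matrix $C$ and a graph $\alpha\in\cG_D$ with vertex set $V$, put
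\[
\hom(\alpha,C)=\sum_{\phi:V\to[L]}\ \prod_{i<j}C_{\phi(i)\phi(j)}^{\alpha_{ij}}.
\]
These polynomials in $C$ are linearly independent. Indeed, in a nontrivial relation choose a graph $\alpha$ with nonzero coefficient and the largest number of vertices. The monomial given by an injective $\phi$ involves $|V|$ distinct indices. A graph with at most $|V|$ vertices can produce it only by being isomorphic to $\alpha$, so it cannot cancel.

The rational positive definite matrices with diagonal entries below $1$ are dense in an open set. As $C$ ranges over them, the vectors $\hom(\cdot,C)$ therefore span $\QQ^{\cG_D}$. Clear denominators, repeat matrices as needed, and pad with zero matrices. This writes a positive multiple of $\chi$ as
\[
\sum_{j\le J}\hom(\cdot,C_j)-\sum_{j\le J}\hom(\cdot,C_j').
\]
Let $h$ be a uniformly chosen column of the square root of $C_1\oplus\dots\oplus C_J$, and define $h'$ likewise. Columns from different blocks are orthogonal, so for connected $\alpha$,
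\[
M_h(\alpha)=(JL)^{-|V|}\sum_{j\le J}\hom(\alpha,C_j).
\]
The claim follows, since $|V|=n$ on the support of $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
We start with part 1, and may assume $n\ge2$. Let $X=(X_1,\dots,X_n)$ have law $\PP_k^n(x)$ and let $r=(R_{ij})_{i<j\le n}$. Given the replicas, $\sum_it_i\cdot X_i$ is a centered Gaussian with variance $\sum_i\norm{t_i}^2+2\Phi(t)\cdot r$. So for each $p$ and $t$, $\Eb(\Phi(t)\cdot r)^p$ is the expectation of a polynomial in $X$ that does not depend on the system. By Lemma \ref{lem:factor}, the powers $(\Phi(t)\cdot r)^p$ span all polynomials in $r$. Hence $\Eb F(R^n(x))=\Eb Q(X)$ for a polynomial $Q$, of degree $D$ say, that depends only on $F,k,n$.

Couple $X$ optimally with $X'\sim\PP_k^n(y)$. By Cauchy--Schwarz,
\begin{align*}
\Eb|Q(X)-Q(X')|&\le K\,\Eb\big[\norm{X-X'}\,(1+\norm X+\norm{X'})^{D}\big]\\
&\le K\big(\Eb\norm{X-X'}\big)^{1/2}\big(\Eb(1+\norm X+\norm{X'})^{2D+1}\big)^{1/2}.
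\end{align*}
Every coordinate of $X$ and $X'$ is standard Gaussian, so the last factor is bounded. This proves part 1.

For part 2, let $P(s)=\sum_\alpha c_\alpha s^\alpha$ be the polynomial of Lemma \ref{lem:factor}, and let $p$ be its degree. Every $\alpha$ with $c_\alpha\ne0$ contains the complete graph on $[n]$, so it is connected. Fix one such $\alpha_0$ and put $F(r)=r^{\alpha_0}$.

Given $m$ and $\beta$, choose $D\ge p$ with $(D+1)\beta>p$. Define $\chi(\alpha)=\alpha!\,c_\alpha$ for $\alpha\in\cG_D$ with $n$ vertices, where $\alpha!=\prod\alpha_{ij}!$, and $\chi=0$ on the rest of $\cG_D$. This is well defined because $P$ is $S_n$-invariant. Take $h,h',\lambda$ from Lemma \ref{lem:graphs}. Apply part 1 of Lemma \ref{lem:cube} to $h$ and $h'$, with $q=0$ and small $\eta$, to obtain $x_N$ and $y_N$. Then
\begin{equation}\label{eq:gap}
\lim_{N\to\infty}|\Eb F(R^n(x_N))-\Eb F(R^n(y_N))|=\lambda\,|\chi(\alpha_0)|\,\eta^p.
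\end{equation}

By \eqref{eq:basic}, $\PP^m_k(x_N)$ converges weakly to the finite mixture of the laws $\cN(0,(I_m+\eta r)\otimes I_k)$ with $r=(h^i\cdot h^j)_{i<j\le m}$. Second moments are bounded, so the convergence also holds in $\W$. For $|\eta|\le1/(2m)$ let $f_\eta$ be the density of this mixture, and let $f'_\eta$ be the corresponding density for $h'$. The covariances have eigenvalues in $[1/2,3/2]$. So each $\eta$-derivative of $f_\eta(\xi)$ and $f'_\eta(\xi)$ is bounded by a constant times $e^{-\norm\xi^2/4}$.

Write $s_{ij}=t_i\cdot t_j$ and group multigraphs on $[m]$ by their connected components:
\[
e^{\sum_j\norm{t_j}^2/2}\,\widehat f_\eta(t)=\sum_\alpha\frac{(-\eta)^{|\alpha|}}{\alpha!}M_h(\alpha)s^\alpha=\sum_{\pi}\prod_{B\in\pi}\kappa_h(B),\qquad
\kappa_h(B):=\sum_{\alpha\text{ connected on }B}\frac{(-\eta)^{|\alpha|}}{\alpha!}M_h(\alpha)s^\alpha.
\]
Here $\pi$ runs over the partitions of $[m]$, and $\kappa_h(B)=1$ for a singleton $B$. Consider the terms of $\kappa_h(B)-\kappa_{h'}(B)$ of order at most $D$ in $\eta$. They vanish if $|B|\ne n$. If $|B|=n$, their sum is
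\[
\lambda(-\eta)^p\,P\big((t_i\cdot t_j)_{i<j,\ i,j\in B}\big)=0.
\]
Hence $\widehat f_\eta(t)-\widehat f'_\eta(t)=O(\eta^{D+1})$ for each $t$. By uniqueness of Fourier transforms, the $\eta$-derivatives of $f_\eta-f_\eta'$ of orders $0,\dots,D$ vanish at $\eta=0$. Taylor's formula and Kantorovich--Rubinstein duality now give
\begin{equation}\label{eq:close}
\lim_{N\to\infty}\W\big(\PP^m_k(x_N),\PP^m_k(y_N)\big)\le\int\norm\xi\,|f_\eta(\xi)-f'_\eta(\xi)|\,\ud\xi\le K'\eta^{D+1},
\end{equation}
with $K'$ independent of $\eta$. Since $(D+1)\beta>p$, part 2 follows from \eqref{eq:gap} and \eqref{eq:close} by taking first $\eta$ small and then $N$ large.
\end{proof}

\section{Proof of the converse for atomic and ultrametric overlaps}\label{sec:converse}

Let $n\ge2$ and let $\tau$ be a rooted binary tree with leaf set $[n]$. We identify each node with the set of leaves below it. Let $L_\tau\subseteq\RR^{\binom n2}$ be the span of the matrices $\mathbf 1_A\mathbf 1_B^\top+\mathbf 1_B\mathbf 1_A^\top$ over all pairs of siblings $A,B$. Equivalently, $r\in L_\tau$ if $r_{ij}$ depends only on the last common ancestor of $i$ and $j$.

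Every ultrametric $r$ lies in some $L_\tau$. Indeed, if $r_{12}$ is a largest off-diagonal entry, then $r_{1j}=r_{2j}$ for all $j>2$; merge $1$ and $2$ and repeat.

For $u\in\RR^n$ write $u(A)=\sum_{i\in A}u_i$. Define rational functions of $u$ on the nodes of $\tau$ as follows. Set $\gamma([n])=1$, and for a node $C$ with children $A,B$ set
\[
\gamma(A)=\gamma(C)\,\frac{u(A)}{u(A)-u(B)},\qquad\gamma(B)=\gamma(C)\,\frac{u(B)}{u(B)-u(A)}.
\]
Let $\gamma_\tau(u)\in\RR^n$ be the vector of values at the leaves. Since $\gamma(A)+\gamma(B)=\gamma(C)$, each $\gamma(C)$ is the sum of the leaf values in $C$. Also $\gamma(A)u(B)+\gamma(B)u(A)=0$. Hence
\begin{equation}\label{eq:annihilate}
\gamma_\tau(u)^\top r\,u=0\qquad\text{for all }r\in L_\tau.
\end{equation}
Call $u$ \emph{good for} $r\in\RR^{\binom n2}$ if $u(A)\ne u(B)$ for all disjoint nonempty $A,B\subseteq[n]$, and $\gamma_\tau(u)^\top ru\ne0$ for every $\tau$ with $r\notin L_\tau$. This is a Borel condition on $(r,u)$.

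\begin{lemma}\label{lem:tree}
Let $r\in\RR^{\binom n2}$.
\begin{enumerate}
\item Lebesgue-almost every $u$ is good for $r$.
\item If $u$ is good for $r$, and $r'\in\bigcup_\tau L_\tau$ satisfies $r'u=ru$, then $r'=r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1 it suffices to show that if the rational function $u\mapsto\gamma_\tau(u)^\top ru$ vanishes identically, then $r\in L_\tau$. We use induction on $n$. For $n=2$ the space $L_\tau$ is everything.

For $n\ge3$, relabel so that $C=\{1,2\}$ is a node. Let $\tilde\tau$ be the tree in which $C$ becomes a leaf, and let $\tilde u=(u_1+u_2,u_3,\dots,u_n)$. The coordinates of $\gamma_{\tilde\tau}(\tilde u)$ are $\gamma(C)$ and the $\gamma(\{j\})$ with $j>2$. They are nonzero rational functions of $\tilde u$ alone, and
\begin{equation}\label{eq:cherry}
\gamma_\tau(u)^\top ru=\gamma(C)\sum_{j>2}\frac{u_1r_{1j}-u_2r_{2j}}{u_1-u_2}\,u_j+\sum_{j>2}\gamma(\{j\})\,(ru)_j.
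\end{equation}
Multiply by $u_1-u_2$ and set $u_1=u_2$, which leaves $\tilde u$ free. This gives $\sum_{j>2}(r_{1j}-r_{2j})u_j\equiv0$, so $r_{1j}=r_{2j}$ for all $j>2$. Let $\tilde r$ be the zero-diagonal matrix obtained by merging the indices $1$ and $2$. Then \eqref{eq:cherry} equals $\gamma_{\tilde\tau}(\tilde u)^\top\tilde r\tilde u$. By induction $\tilde r\in L_{\tilde\tau}$, and so $r\in L_\tau$.

For part 2, let $r'\in L_\tau$. By \eqref{eq:annihilate}, $\gamma_\tau(u)^\top ru=\gamma_\tau(u)^\top r'u=0$. Since $u$ is good, $r\in L_\tau$. Thus $e=r-r'$ lies in $L_\tau$ and $eu=0$. If $\{1,2\}$ is a node, then
\[
0=(eu)_1-(eu)_2=e_{12}(u_2-u_1),
\]
so $e_{12}=0$. Merging the two leaves gives $\tilde e\in L_{\tilde\tau}$ with $\tilde e\tilde u=0$, and disjoint nonempty sets still have distinct $\tilde u$-sums. Repeating the argument shows that $e=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ultra}]
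By \eqref{eq:basic} with $m=1$, the Laplace transform of $R_{11}(x_N)$ converges on $[0,\infty)$ to that of the constant $1$. So $(x_N)$ is thin-shell, as in \cite{DZ13} and \cite{WT23}. Let $R'$ be any subsequential limit of $R(x_N)$. By Lemma \ref{lem:arrays}, $R'\sim_kR$, and it suffices to prove that $R'$ and $R$ have the same law. Since $\ell(k)\ge3$, \eqref{eq:positive} gives $\cL(R'^3)=\cL(R^3)$. Fix $n\ge2$, and let $r$ and $r'$ be the off-diagonal parts of $R^n$ and $R'^n$.

In case 1, exchangeability shows that $r$ and $r'$ take values in a common countable set. Choose $u\in\RR^n$ such that the map $e\mapsto u^\top eu$ is injective on this set; almost every $u$ will do. Taking $t_j=(\lambda u_j,0,\dots,0)$ with $\lambda\in\RR$ shows that $u^\top ru$ and $u^\top r'u$ have the same Laplace transform on $[0,\infty)$. They therefore have the same law, and so do $r$ and $r'$.

In case 2, exchangeability and $\cL(R'^3)=\cL(R^3)$ show that $R'$ is ultrametric. So $r,r'\in\bigcup_\tau L_\tau$ almost surely. The functions $\Lambda_R$ and $\Lambda_{R'}$ are entire when the dot product is extended bilinearly, so they agree for $t_j\in\CC^k$. For $u,w\in\RR^n$ take
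\[
t_j=\tfrac1{\sqrt2}\big(u_j+w_j,\ \ii(u_j-w_j),\ 0,\dots,0\big),\qquad\text{so that}\qquad t_i\cdot t_j=u_iw_j+w_iu_j.
\]
This gives $\Eb e^{-w^\top ru}=\Eb e^{-w^\top r'u}$. Hence $ru$ and $r'u$ have the same law for every $u\in\RR^n$.

By part 1 of Lemma \ref{lem:tree} and Fubini's theorem, some deterministic $u$ is almost surely good for $r$ and almost surely good for $r'$. Let $S$ be the Borel set of elements of $\bigcup_\tau L_\tau$ for which this $u$ is good. Both laws are carried by $S$, and $e\mapsto eu$ is injective on $S$ by part 2 of the lemma. An injective Borel map on $S$ has a Borel inverse on its image. Therefore $r$ and $r'$ have the same law.
\end{proof}

\appendix
\section{Supplementary proofs for Section \ref{sec:threshold}}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:arrays}]
Since $R_{ij}^2\le R_{ii}R_{jj}$, the arrays are tight in the product topology, and every limit $R$ has the stated properties. The integrand on the right of \eqref{eq:basic} is bounded and continuous on positive semidefinite matrices. So, along a subsequence on which the arrays converge to $R$,
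\begin{equation}\label{eq:limit}
\Eb\prod_{j\le m}\widehat{\Pi_k(x_N)}(t_j)\longrightarrow e^{-\sum_j\norm{t_j}^2/2}\,\Lambda_R(t_1,\dots,t_m).
\end{equation}
The case $m=1$ shows that the mean measures $\Eb\,\Pi_k(x_N)$ converge. They are therefore tight, and Markov's inequality shows that the laws of the random measures $\Pi_k(x_N)$ are tight.

For any limit point $\Pi$, the right side of \eqref{eq:limit} is the characteristic function of $\Eb\,\Pi^{\otimes m}$. By the uniqueness in de Finetti's theorem, the measures $\Eb\,\Pi^{\otimes m}$, $m\ge1$, and the law of $\Pi$ determine each other. This proves both the convergence and the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
In part 1 we may assume that $n=\ell(k)$, because coordinate projections are open maps. So in both parts $l:=n-k\ge2$. Regard $t$ as an $n\times k$ matrix $T$. A symmetric matrix $A$ with zero diagonal is orthogonal to the range of the differential of $\Phi$ at $T$ if and only if $AT=0$.

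Suppose that $T$ has rank $k$. Let $B$ be an $n\times l$ matrix whose columns form a basis of the orthogonal complement of the range of $T$, and let $b_1,\dots,b_n\in\RR^l$ be its rows. The symmetric solutions of $AT=0$ are the matrices $BSB^\top$, with $S$ a symmetric $l\times l$ matrix. Hence the differential is onto if and only if the system
\[
b_i^\top Sb_i=0,\qquad i\le n,
\]
forces $S=0$. It has $n$ equations and $\binom{l+1}2$ unknowns, and $n\ge\binom{l+1}2$ is equivalent to $n\le\ell(k)$ by \eqref{eq:ell}.

If $n\le\ell(k)$, choose $B$ so that its rows include the standard basis vectors of $\RR^l$ and all their pairwise sums. Choose $T$ of rank $k$ with $B^\top T=0$. The system then forces $S=0$, so $\Phi$ is a submersion at $T$ and its image has an interior point.

If $n>\ell(k)$, the differential fails to be onto at every $T$ of rank $k$, and hence everywhere. By the Jacobian criterion, the polynomials $t_i\cdot t_j$, $i<j$, are algebraically dependent over $\QQ$. Scaling $t$ shows that each homogeneous component of a relation is again a relation. Take a nonzero one, multiply together all its images under $S_n$, and multiply the result by $\prod_{i<j}s_{ij}$.
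\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
Let $u_1,u_2,\dots$ run cyclically through the $2d$ signed standard basis vectors of $\RR^d$. Given $h$, let the coordinates of $x_N$ be independent signs with means
\[
m_l(h)=\sqrt q+\sqrt{\eta d}\;u_l\cdot h\in[-1,1],\qquad l\le N.
\]
For $i\ne j$, conditionally on $h^i$ and $h^j$, the overlap $R_{ij}$ has variance at most $1/N$ and mean
\[
\frac1N\sum_{l\le N}m_l(h^i)\,m_l(h^j)=q+\eta\,h^i\cdot h^j+O(d/N).
\]
This proves part 1. The limit array $R$ satisfies
\[
\Lambda_R(t)=e^{-q\sum_{i<j}t_i\cdot t_j}\,\Lambda_{R(\sqrt d\,h)}(\sqrt\eta\,t).
\]
If $h$ is a unit vector, \eqref{eq:basic} shows that the last factor is determined by the law of $\Pi_k(\sqrt d\,h)$. Part 2 now follows from Lemma \ref{lem:arrays}.
\end{proof}

\end{document}
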